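# A short convergence proof for adaptive model predictive control with kinky inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Zuliani, Soloperto and Lygeros (2024) state that a robust predictive controller with a terminal cost and a terminal region, which learns a Hölder continuous system by kinky inference, drives the state to the origin. We give an elementary proof that needs neither their integral measure of uncertainty nor input-to-state stability theory. Under the assumptions they use, it covers their scheme with a quadratic stage cost. It covers a general stage cost whenever the shifted input sequence is feasible, as their proof asserts it to be, and also whenever a continuous terminal controller may act as a feedback in the predicted tube. A scalar example shows that some such condition is necessary: with open-loop inputs and a general stage cost, the statement as printed is false.

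## 1. Introduction

**Motivation.** A model predictive control (MPC) scheme that learns without excitation may never identify the system. For regulation, however, it is enough that the model eventually changes very little from one step to the next. With kinky inference, a large change requires a data point far from all earlier ones, and a compact set has room for only finitely many such points. We turn this observation into a direct proof of convergence.

**Related works.** The result under study is Theorem 3 of Zuliani et al. (2024), and we know of no other proof of it. The original proof integrates the model uncertainty over the constraint set and bounds the decrease of this integral with a lemma of Soloperto et al. (2022). It then builds comparison functions along the horizon to obtain input-to-state stability (ISS). It concludes with the converging-input converging-state property of Jiang and Wang (2001). Later convergence results concern other schemes, such as Dubied et al. (2025) for Gaussian process models and Köhler (2026) for linearly parametrized systems.

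Several of our ingredients are known. Calliess et al. (2020) obtain online error guarantees for kinky inference along bounded trajectories, and the compactness idea in Lemma 1 should be credited to that work. Tubes with feedback laws appear in Langson et al. (2004). Köhler et al. (2021, Theorem 1) shift a tube under shrinking uncertainty. Our use of the terminal cost is standard (Rawlings et al., 2017), as is the use of uniform continuity to absorb model errors (Limon et al., 2009). The idea of comparing predictions under the old and the new model comes from the original proof.

**Contribution.** We prove convergence from compactness and uniform continuity, without invoking any result from the literature. Three changes shorten the argument:

- A packing argument replaces the uncertainty integral and the external lemma.
- Both models run the same $N+1$ steps from the same state. One comparison then handles the prediction error, the model update and the terminal step, and no comparison functions need to be constructed.
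- Examining the times at which the optimal cost approaches its limit superior replaces both ISS theorems. ISS is an intermediate step of the original proof, and we neither use nor claim it.

We also correct the statement. The original proof appends the input that the terminal controller assigns to the *nominal* terminal state, and asserts that the resulting sequence is feasible. This can fail, because that one input must serve the *whole* terminal section of the tube.

For the scheme as printed, we prove recursive feasibility and constraint satisfaction with no further condition. We prove convergence for quadratic stage costs, and for general stage costs whenever the above assertion holds. If a continuous terminal controller may act as a feedback in the tube, neither condition is needed. Without any such condition, convergence can fail.

**Outline.** Section 2 states the setting, Section 3 contains the proof, and Section 4 gives the counterexample. Section 5 concludes.

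**Notation.** Norms, distances and diameters are Euclidean, and $B:=[-1,1]^n$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at $0$. All functions $\alpha_i$ belong to it.

## 2. Problem Setup

Assumptions 1–4 below are those of Zuliani et al. (2024), with the same numbers. We make explicit three things that their proof uses but their theorem does not list: Assumption 2, the continuity of $V_f$ (their equation (23)), and the existence of a minimizer whenever the MPC problem is feasible.

**System description:** The measured state $x_t\in\mathbb R^n$ and the input $u_t\in\mathbb R^m$ satisfy
$$
x_{t+1}=f(z_t),\qquad z_t:=(x_t,u_t).
$$
We require $z_t\in Z:=X\times U$, where $X$ and $U$ are compact neighborhoods of the origin.

**Assumption 1.** The unknown map $f$ satisfies $f(0)=0$ and $\|f(z)-f(y)\|\le q\|z-y\|^\lambda$ on $Z$, with known $q>0$ and $0<\lambda\le1$.

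**Kinky inference:** The data $D_t:=\{0,z_0,\dots,z_{t-1}\}$ confine $f(z)$ to the box
$$
F_t(z):=\bigcap_{y\in D_t}\big(f(y)+q\|z-y\|^\lambda B\big).
$$
This is the set written $f_t(z)\oplus\mathbb W_t(z)$ in the original paper. The definition and Assumption 1 give, for $z\in Z$,
$$
f(z)\in F_{t+1}(z)\subseteq F_t(z)\subseteq F_0(z)=q\|z\|^\lambda B, \tag{1}
$$
$$
\operatorname{diam}F_t(z)\le 2\sqrt n\,q\operatorname{dist}(z,D_t)^\lambda. \tag{2}
$$

**Assumption 2.** For all $t$ and all $z,y\in Z$, the nominal models $f_t$ satisfy $f_t(z)\in F_t(z)$ and
$$
\|f_t(z)-f_t(y)\|\le\alpha_1(\|z-y\|),\qquad 
\|f_{t+1}(z)-f_t(z)\|\le\alpha_2\big(\operatorname{diam}F_t(z_t)\big).
$$

**Model Predictive Control scheme:** The controller has a horizon $N\ge1$, a stage cost $\ell\ge0$, a terminal cost $V_f$, a terminal region $X_f\subseteq X$ and a terminal controller $\kappa_f$.

**Assumption 3.** The function $\ell$ is continuous, and $\alpha_3(\|x\|)\le\inf_{u\in U}\ell(x,u)\le\alpha_4(\|x\|)$.

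**Assumption 4.** The function $V_f$ is continuous. Every $x\in X_f$ satisfies $\alpha_5(\|x\|)\le V_f(x)\le\alpha_6(\|x\|)$ and
$$
(x,\kappa_f(x))\in Z,\qquad F_0(x,\kappa_f(x))\subseteq X_f, \tag{3}
$$
$$
\ell(x,\kappa_f(x))+V_f(y)\le V_f(x)\quad\text{for all }y\in F_0(x,\kappa_f(x)). \tag{4}
$$

To treat open-loop and feedback predictions together, fix a family $\Pi$ of control laws $X\to\mathbb R^m$ with a common modulus of continuity. A *plan* $(\pi_0,\dots,\pi_{N-1})\in\Pi^N$ is *feasible* at time $t$ if there are sets $X_0,\dots,X_N$, called a *tube*, such that $x_t\in X_0$, $X_N\subseteq X_f$, and
$$
(y,\pi_k(y))\in Z,\qquad F_t(y,\pi_k(y))\subseteq X_{k+1}\qquad\text{for all }y\in X_k,\ 0\le k<N.
$$
At time $t$ the controller solves
$$
V_t:=\min_{\text{feasible plans}}\ \sum_{k=0}^{N-1}\ell(\xi_k,\pi_k(\xi_k))+V_f(\xi_N),
\qquad \xi_0=x_t,\quad \xi_{k+1}=f_t(\xi_k,\pi_k(\xi_k)), \tag{5}
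$$
and applies $u_t=\pi_0(x_t)$ for any minimizer.

When $\Pi$ is the family of constant laws, (5) is Problem (10) of Zuliani et al. (2024). The tube is a decision variable there as well, so we do not need their Assumption 5 on constructing tubes; see also Remark 4.

## 3. Theoretical analysis

We first show that the model updates die out, whatever the controller does.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $z_t\in Z$ for all $t$. Then $\delta_t:=\sup_{z\in Z}\|f_{t+1}(z)-f_t(z)\|\to0$.*

**Proof.** For $r>0$, the terms $z_t$ with $\operatorname{dist}(z_t,D_t)\ge r$ are pairwise at least $r$ apart. Since $Z$ is compact, there are finitely many of them. Thus $\operatorname{dist}(z_t,D_t)\to0$, and the claim follows from (2) and Assumption 2. ∎

We give the main argument when the terminal controller is an available law. Corollary 3 then treats open-loop inputs with an arbitrary $\kappa_f$.

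**Theorem 2.** *Let Assumptions 1–4 hold with $\kappa_f\in\Pi$, and let (5) be feasible at $t=0$. Then (5) is feasible and $z_t\in Z$ for all $t$. Moreover, $\ell(z_t)\to0$ and $x_t\to0$.*

**Proof.**

**a) Recursive feasibility.** Let $(\pi_0,\dots,\pi_{N-1})$ be the optimal plan at time $t$, with tube $X_0,\dots,X_N$. Its feasibility gives $z_t\in Z$ and $x_{t+1}\in F_t(z_t)\subseteq X_1$. Put $\pi_N:=\kappa_f$ and $X_{N+1}:=X_f$. By (1) and (3), the plan $(\pi_1,\dots,\pi_N)$ is feasible at time $t+1$, with tube $X_1,\dots,X_{N+1}$.

**b) Approximate descent.** Apply the $N+1$ laws $\pi_0,\dots,\pi_N$ from $x_t$, once under $f_t$ and once under $f_{t+1}$. Call the resulting states $\xi_k$ and $\xi_k'$, and the state-input pairs $\zeta_k$ and $\zeta_k'$. Both models take values in $F_t$, so $\xi_k,\xi'_k\in X_k$ and $\zeta_k,\zeta_k'\in Z$. Define
$$
J_t:=\sum_{k=0}^{N}\ell(\zeta_k)+V_f(\xi_{N+1}),\qquad 
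J_t':=\sum_{k=0}^{N}\ell(\zeta_k')+V_f(\xi_{N+1}').
$$
Inequality (4) at $\xi_N$ gives $J_t\le V_t$. Since $z_t\in D_{t+1}$, we have $\xi_1'=f(z_t)=x_{t+1}$. Hence $J'_t-\ell(z_t)$ is the cost at time $t+1$ of the feasible plan from a), and is at least $V_{t+1}$. Therefore
$$
V_{t+1}+\ell(z_t)\le V_t+\varepsilon_t,\qquad \varepsilon_t:=J_t'-J_t. \tag{6}
$$

We claim that $\varepsilon_t\to0$. We have $\xi_0'=\xi_0$. If $\xi_k'-\xi_k\to0$ as $t\to\infty$, then $\zeta_k'-\zeta_k\to0$ by the common modulus of continuity of $\Pi$, and Lemma 1 gives
$$
\|\xi_{k+1}'-\xi_{k+1}\|\le\alpha_1(\|\zeta_k'-\zeta_k\|)+\delta_t\to0 .
$$
By induction, all these differences tend to zero. The claim follows because $\ell$ and $V_f$ are uniformly continuous on the compact sets $Z$ and $X$.

**c) Convergence.** Suppose first that $X_f=\{0\}$. While $D_t=\{0\}$, the inclusion $F_t(z)\subseteq\{0\}$ forces $z=0$. Going backwards along the tube gives $z_t=0$, hence $D_{t+1}=\{0\}$. So $z_t=0$ for all $t$. Also, (3) forces $\kappa_f(0)=0$, and then (4) gives $\ell(0,0)=0$.

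Otherwise $X_f$ contains some $x\neq0$, and with it the cube $F_0(x,\kappa_f(x))$. So $X_f$ is a neighborhood of the origin. Whenever $x_t\in X_f$, the plan $(\kappa_f,\dots,\kappa_f)$ is feasible by (3), and summing (4) along it gives $V_t\le V_f(x_t)$.

The sequence $V_t$ is bounded, by compactness. Let $L:=\limsup_t V_t$, and choose $t_j\to\infty$ with $V_{t_j+1}\to L$. By (6),
$$
\limsup_j\ell(z_{t_j})\le L-L=0,
$$
so $x_{t_j}\to0$ by Assumption 3. For large $j$ we thus have $V_{t_j}\le V_f(x_{t_j})$, and so $V_{t_j}\to0$. Using (6) again,
$$
L\le\lim_j\,(V_{t_j}+\varepsilon_{t_j})=0 .
$$
Hence $\alpha_3(\|x_t\|)\le\ell(z_t)\le V_t\to0$. ∎

We now turn to the scheme exactly as printed in Zuliani et al. (2024). Here $\kappa_f$ need not be continuous.

**Corollary 3.** *Let $\Pi$ be the family of constant laws, let Assumptions 1–4 hold, and let (5) be feasible at $t=0$. Then (5) is feasible and $z_t\in Z$ for all $t$. Moreover, $\ell(z_t)\to0$ and $x_t\to0$ under either of the following conditions.*

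*(i) We have $\ell(x,0)\le\ell(x,\kappa_f(x))$ on $X_f$. This holds for every quadratic cost $x^\top Qx+u^\top Ru$ with $Q,R\succ0$.*

*(ii) For every $t$, the shift $(\pi_1,\dots,\pi_{N-1},\kappa_f(\xi_N))$ of the optimal plan is feasible at time $t+1$. This is the assertion made in part a) of the original proof.*

**Proof.** By (1), $F_0(x,0)\subseteq F_0(x,\kappa_f(x))$. So the zero law, which belongs to $\Pi$, satisfies (3). This is all that part a) requires. Under (i) the zero law also satisfies (4), and Theorem 2 applies with it as the terminal controller.

Under (ii), take for $\pi_N$ in part b) the constant $\kappa_f(\xi_N)$. The trajectory $\xi$ is unchanged, and $\xi'_1,\dots,\xi'_{N+1}$ lie in a tube of the shifted plan. So b) holds as before.

Part c) used $\kappa_f\in\Pi$ only to deduce $V_{t_j}\to0$ from $x_{t_j}\to0$. For this, use instead the zero plan with the tube
$$
X_0=\{x_{t_j}\},\qquad X_{k+1}=q\max_{y\in X_k}\|y\|^\lambda\, B .
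$$
These sets shrink to the origin as $j\to\infty$. The plan is therefore eventually feasible, and its cost tends to $N\ell(0,0)$. Finally, (4) at $x=0$ forces $\ell(0,\kappa_f(0))=0$ and $V_f=0$ on the cube $F_0(0,\kappa_f(0))$. That cube must then be $\{0\}$, so $\kappa_f(0)=0$ and $\ell(0,0)=0$. ∎

If $\ell$ vanishes only at the origin, as a quadratic cost does, then $\ell(z_t)\to0$ and compactness also give $u_t\to0$.

**Remark 4.** Tubes are often propagated with prescribed outer bounds $G_t(z)\supseteq F_t(z)$ that decrease with $t$, as in Assumption 5 of the original paper. The proof of Theorem 2 applies to such tubes too, provided that the terminal region is designed for them, that is, $G_0(x,\kappa_f(x))\subseteq X_f$ for $x\in X_f$.

## 4. Numerical example

The following example, which can be checked by hand, shows that the conditions in Corollary 3 cannot simply be deleted. It plays no role in the proofs above.

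**Proposition 5.** *There is a scalar problem with $N=2$ and constant laws that satisfies Assumptions 1–5 of Zuliani et al. (2024) and is feasible at all times, but whose only closed-loop trajectory from $x_0=9$ is $x_t\equiv9$.*

**Proof.**

**a) Construction.** Take
$$
f(x,u)=\tfrac{u}{11},\quad q=\tfrac1{10},\quad\lambda=1,\quad X=[-10,10],\quad U=[-99,99],\quad X_f=[-1,5].
$$
Let $f_t(z)$ be the midpoint of $F_t(z)$, and set
$$
V_f(x)=6|x|,\qquad \kappa_f(x)=-\min\{1,\max\{0,x-2\}\}\sqrt{100-x^2}\quad (x\in X).
$$
Let $S$ consist of the graph of $\kappa_f$ over $X_f$ and the two isolated points $(9,99)$ and $(9,40)$. With a constant $M>0$ fixed below, put
$$
\ell(x,u)=|x|\big(1+|1-\tfrac u{99}|\big)+M\operatorname{dist}((x,u),S).
$$

Assumption 1 is clear. Assumption 3 holds because $\ell(x,u)\ge|x|$ and, since $(0,0)\in S$, $\ell(x,0)\le(2+M)|x|$.

For $x\in X_f$, the interval $F_0(x,\kappa_f(x))$ has radius $|x|/10$ if $x\le2$, and radius at most $1$ otherwise. Its radius is thus at most $\min\{1,|x|/2\}$. Since $\ell(x,\kappa_f(x))\le3|x|$, Assumption 4 follows.

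We have $F_t(z)\subseteq X$ on $Z$, so the sets $F_t(z)$ themselves satisfy the original Assumption 5. Assumption 2 is checked at the end.

**b) Time $0$.** Here $f_0\equiv0$. The plan $(99,0)$ is feasible, with tube $\{9\},[-10,10],[-1,1]$, and it costs $9$. Any other first input already has a stage cost above $9$. Hence $u_0=99$ and $x_1=9$.

**c) Time $1$.** Now
$$
F_1(z)=\big\{y:\ |y|\le\tfrac1{10}\|z\|,\ \ |y-9|\le\tfrac1{10}\|z-(9,99)\|\big\}.
$$
In particular, $F_1(9,99)=\{9\}$, $F_1(9,40)=[3.1,4.1]$ and $f_1(9,40)=3.6$.

A plan $v=(v_0,v_1)\in U^2$ is feasible exactly when $F_1(y,v_1)\subseteq X_f$ for all $y\in F_1(9,v_0)$. The endpoints of $F_1$ are continuous, so the feasible plans form a compact set $K$. The cost of $v$ is $C(v)+MP(v)$, where $C$ is Lipschitz and
$$
P(v)=\operatorname{dist}((9,v_0),S)+\operatorname{dist}((f_1(9,v_0),v_1),S).
$$
None of $K$, $C$ and $P$ depends on $M$. The function $P$ has exactly three zeros:

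- The plan $v^\circ=(99,40)$ is feasible, with tube $\{9\},\{9\},[3.1,4.1]$.
- The plan $(99,99)$ is infeasible, since $9\notin X_f$.
- The plan $(40,c)$, with $c=\kappa_f(3.6)=-\sqrt{87.04}$, is the shift of $v^\circ$. It is infeasible. Indeed, $4.1\in F_1(9,40)$, and the point $y=-\tfrac1{10}\|(4.1,c)\|=-\tfrac1{10}\sqrt{103.85}$ lies below $-1$. This point belongs to $F_1(4.1,c)$ because $|y-9|<10.1<|c-99|/10$.

Thus $v^\circ$ is the only zero of $P$ on $K$. Near $v^\circ$ we have $P(v)\ge|v_0-99|+|v_1-40|$, because $(9,99)$ and $(9,40)$ are isolated in $S$. By compactness, $P(v)\ge\gamma\|v-v^\circ\|$ on all of $K$, for some $\gamma>0$. Choose $M$ so that $M\gamma$ exceeds the Lipschitz constant of $C$. Then $v^\circ$ is the unique optimal plan, so $u_1=99$ and $x_2=9$.

**d) Later times.** Since $D_2=D_1$, the problem at time $2$ is the problem at time $1$. By induction, $z_t=(9,99)$ for all $t$.

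Each $f_t$ is $\frac1{10}$-Lipschitz. We have $|f_1-f_0|\le10\le\operatorname{diam}F_0(z_0)$, and $f_{t+1}=f_t$ for $t\ge1$. So Assumption 2 holds with $\alpha_1(s)=\alpha_2(s)=s$. ∎

In this example $\kappa_f$ is continuous. By Theorem 2, adding this one law to $\Pi$ restores convergence.

## 5. Conclusion

The convergence proof has three parts: compactness makes the model updates vanish, the optimal cost then decreases up to a vanishing error, and its limit superior must be zero. Under Assumptions 1–4 and initial feasibility, this proves the theorem of Zuliani et al. (2024) for quadratic costs and in every case where their shifted candidate is feasible. It also covers general costs when a continuous terminal feedback is available in the tube. The unrestricted open-loop statement fails by Proposition 5.
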